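# Infinitely many active components in a state-constrained optimal control problem with polynomial data

Claude

*Autonomous unpublished manuscript*

**Summary.** The topology of the active set is studied for distributed control of the Poisson equation under the state constraint $y\le 1$. On the unit disc in the plane, and for every control cost, a polynomial desired state is constructed for which the active set and the support of the Lagrange multiplier have infinitely many components. These accumulate at the centre, where the data degenerate. A second example has constant, non-degenerate data. On rectangles and on three-dimensional circular cylinders of a suitable fixed height, the number of components tends to infinity with the diameter.

*Mathematics Subject Classification (2020):* 35R35, 49K20, 35J86, 31A30

## 1 Introduction

We consider the problem

$$\min\ \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}\quad\text{subject to}\quad -\Delta y=u\ \text{ in }\Omega,\quad y|_{\partial\Omega}=0,\quad y\le\psi, \tag{1.1}$$

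where $\alpha>0$, and ask how complicated its active set $\mathcal A=\{y=\psi\}$ can be when the data are simple.

Hintermüller and Ring [9] recast (1.1) as a free boundary problem and solve it by a level set method with $\partial\mathcal A$ as the unknown. Their analysis assumes that $\mathcal A$ has interior points and a sufficiently regular boundary. They note that this cannot be checked in advance, and propose a study of $\mathcal A$ modelled on the theory in [10].

For second order obstacle problems in the plane, that theory draws strong conclusions from analyticity and convexity. An analytic thin obstacle is touched in finitely many intervals (Lewy [12]). For an analytic obstacle with non-vanishing Laplacian, components of the contact set do not accumulate at interior points (Sakai [17]). A strictly concave analytic obstacle over a convex domain has a connected contact set (Lewy and Stampacchia [13]). Schaeffer's irregular contact sets [18] use data that are only $C^\infty$.

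Problem (1.1) is an obstacle problem of fourth order [3], and less is known about its geometry. Frehse [7] proved that solutions of the biharmonic obstacle problem have locally bounded second derivatives. Caffarelli and Friedman [4] showed that, in the plane, the contact set lies on a $C^1$ curve near points where the Laplacians of solution and obstacle differ. Aleksanyan [1] treats flat free boundaries under an accessibility assumption, and Schild [19] treats thin obstacles. The structure and regularity of the multiplier of (1.1) are studied in [2, 5]. To our knowledge, no example with analytic data and an interior accumulation of components has been given.

We show that neither analyticity nor convexity controls the number of components of $\mathcal A$.

- On the unit disc with $\psi\equiv1$, and for every $\alpha>0$, some *polynomial* $y_d$ produces infinitely many components (Theorem 1). The same holds for the support of the multiplier, so the effect is not caused by contact without force.
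- For $\psi\equiv1$, every $\alpha>0$ and every *constant* $y_d>1$, the number of components is unbounded along a family of convex domains, in dimensions two and three (Theorem 2). These data include those of Example 1 in [9].

Both examples are spatial analogues of chattering, which Robbins [16] found for ordinary differential equations with third order state constraints. The oscillation behind Theorem 1 comes from the complex exponents of a clamped sector, known from Moffatt's eddies [14]. Our domain has no corner: the active set itself forms the sides of the sectors.

Section 2 recalls the optimality conditions. Section 3 computes the response of the biharmonic operator to loads on a star of rays. In section 4 we solve a model problem on one ray, and in section 5 we realize its solution with polynomial data. Section 6 treats constant data and depends only on section 2.

## 2 First order optimality conditions

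Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded and either convex or of class $C^{1,1}$. Let $y_d\in L^2(\Omega)$, and let $\psi\in H^2(\Omega)$ be positive on $\partial\Omega$. Put
$$\mathcal H=H^2(\Omega)\cap H^1_0(\Omega),\qquad \mathcal L=\Delta^2+\alpha^{-1}.$$
A function $y\in\mathcal H$ with $y\le\psi$ is the optimal state if and only if there is a measure $\mu\ge0$, supported in $\{y=\psi\}$, such that

$$(\Delta y,\Delta\varphi)+\alpha^{-1}(y-y_d,\varphi)=-\int\varphi\,d\mu\qquad\text{for all }\varphi\in\mathcal H. \tag{2.1}$$

This is system (2.2) of [9] with $u=-\Delta y$ and multiplier $\alpha\mu$.

We shall use the following *persistence property*. Suppose that $\psi$ is fixed, the desired states converge in $L^2$, and the optimal states converge uniformly and weakly in $H^2$. Then a compact set that is inactive for the limit is eventually inactive. Also, an open set of positive limit measure $\mu$ eventually meets the active set, as one sees by passing to the limit in (2.1).

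The next lemma is a directional version of the argument in [7, 4].

**Lemma 1** *Let $B_d\subset B_{4d}\subset\mathbb R^2$ be concentric discs with $d\le1/8$. Let $v$ be bounded and continuous with $\Delta^2v=\nu+f_0$ in $B_{4d}$, where $\nu\ge0$ is a measure and $f_0\in L^\infty$. Let $f_1\in C^2$, and suppose that $v+f_1$ has a local minimum in the $x_1$-direction at each point of $\operatorname{supp}\nu$. Put*
$$K=\|v\|_\infty+\|f_0\|_\infty+\|\partial_1^2f_1\|_\infty .$$
*Then, with $C=C(d)$, we have $|\nabla v|\le CK$ in $B_d$, and $v+CKx_2^2$ is convex on every vertical chord of $B_d$.*

*Proof.* See Appendix A. □

## 3 Loads on a star of rays

Let $k$ be a large even integer and $h=1/k$. In this section and the next, $c$ and $C$ denote positive constants independent of $k$. In polar coordinates,

$$\Delta^2\big(r^{1+kz}e^{ijk\theta}\big)=k^4P_j(z)\,r^{kz-3}e^{ijk\theta},\qquad P_j(z)=\big((z+h)^2-j^2\big)\big((z-h)^2-j^2\big). \tag{3.1}$$

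Equal loads on the rays $\theta\in2\pi h\mathbb Z$ therefore produce a deflection on these rays governed by $g_h=\sum_{j\in\mathbb Z}1/P_j$. Partial fractions and the identity $\sum_j(s^2-j^2)^{-1}=\pi s^{-1}\cot\pi s$ give

$$N_h(z):=\frac1{g_h(z)}=\frac2\pi\,\frac{z(z^2-h^2)(\cos2\pi h-\cos2\pi z)}{h^{-1}z\sin2\pi h+\sin2\pi z}. \tag{3.2}$$

We write $N_0$ for the limit as $h\to0$.

**Lemma 2** *There is a non-real $z_0$ with $\operatorname{Re}z_0>3/2$ such that the strip $\mathcal S=\{|\operatorname{Re}(z-z_0)|\le1/10\}$ contains no integer, the only zeros of $2\pi z+\sin2\pi z$ in $\mathcal S$ are the simple zeros $z_0,\bar z_0$, and $\operatorname{Re}\operatorname{Res}_{z_0}N_0<0$.*

*Proof.* Let $a=(2l+\frac32)\pi$ with $l$ a large integer, and write $2\pi z=a+v$ with $|\operatorname{Re}v|\le1$. The equation becomes $\cos v=a+v$. Its real part forces $|\operatorname{Im}v|=\log2a+O(1)$.

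For $v=i\log2a+\eta$ we have $(a+v-\cos v)/a\to1-e^{-i\eta}$ locally uniformly as $l\to\infty$. By Hurwitz's theorem there is exactly one zero $z_0$ in the upper half of this strip. It is simple, $\operatorname{Re}z_0=l+\frac34+o(1)$, and $\arg z_0\to0$. Since $\cos^22\pi z_0=1-4\pi^2z_0^2\to\infty$,
$$\operatorname{Res}_{z_0}N_0=\frac{z_0^3}{\pi^2}\,\frac{1-\cos2\pi z_0}{1+\cos2\pi z_0}=-\frac{z_0^3}{\pi^2}\,(1+o(1)).$$
It remains to fix $l$ large. □

In $\mathcal S$ we have $N_h(z)=\frac2\pi|\operatorname{Im}z|^3(1+o(1))$ as $|z|\to\infty$, uniformly for small $h$. For large $k$, the function $N_h$ thus has exactly two poles $z_h,\bar z_h$ in $\mathcal S$. They are simple, and they converge together with their residues to those of $N_0$.

Let $m$ be the least even integer such that $z_*:=(m-1)h>\operatorname{Re}z_h$. Put
$$\zeta_0=z_*-z_h=\varepsilon+i\xi,\qquad\rho=-2\operatorname{Res}_{z_h}N_h .$$
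Then

$$m>k,\qquad0<\varepsilon\le2h,\qquad c\le|\xi|\le C,\qquad c\le\operatorname{Re}\rho\le|\rho|\le C. \tag{3.3}$$

We remove the two poles by defining

$$\Lambda(\zeta)=N_h(z_*-\zeta)-\frac{\rho/2}{\zeta-\zeta_0}-\frac{\bar\rho/2}{\zeta-\bar\zeta_0}+C_0 . \tag{3.4}$$

This function is holomorphic near the strip $|\operatorname{Re}\zeta|\le1/20$. By the maximum principle it is locally bounded there, uniformly in $k$. We can therefore fix $C_0>0$, independent of $k$, such that on this strip

$$c(1+|\zeta|)^3\le\operatorname{Re}\Lambda(\zeta)\le|\Lambda(\zeta)|\le C(1+|\zeta|)^3 . \tag{3.5}$$

Let $D=d/dt$, and write $\Lambda$ also for the real Fourier multiplier $\Lambda(D)$. It equals $(1-D^2)^3$ composed with convolution by a kernel of size $O(e^{-|t|/20})$, so it acts on functions of small exponential growth. For $0<\gamma\le1/40$ and $\tau\in\mathbb R$ set
$$\omega_\tau(t)=\frac1{\cosh\gamma(t-\tau)},\qquad\|V\|_\tau=\|\omega_\tau V\|_{H^{3/2}(\mathbb R)} .$$
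All these norms define the same real Hilbert space $X$, and $\omega_\tau|V|\le\|V\|_\tau$.

With $\Lambda_\pm=\Lambda(D\pm\gamma)$ we have
$$\omega_\tau\Lambda\,\omega_\tau^{-1}=\tfrac12(\Lambda_++\Lambda_-)+\tfrac12\tanh\big(\gamma(t-\tau)\big)(\Lambda_+-\Lambda_-).$$
By (3.5), the first term is bounded and coercive from $H^{3/2}$ to $H^{-3/2}$. By Cauchy's estimates, the second has norm at most $C\gamma$. We fix $\gamma$ small and obtain

$$\langle\Lambda V,\omega_\tau^2V\rangle\ge c\|V\|_\tau^2,\qquad|\langle\Lambda V,\omega_\tau^2W\rangle|\le C\|V\|_\tau\|W\|_\tau\qquad(V,W\in X). \tag{3.6}$$

## 4 A model problem on one ray

The variable $t$ will be a logarithmic radius, with $t\to\infty$ at the origin. The idea is as follows. Under full contact the rescaled multiplier is $1+\operatorname{Re}Z$, where $Z$ is a multiple of $e^{\zeta_0t}$. The amplitude $|Z|$ grows slowly, and gaps must open once it exceeds $1$. Because $\operatorname{Re}\rho>0$, the gaps reduce the amplitude. We shall show that the two effects keep $|Z|$ near $1$ for all $t$.

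Put $b=\varepsilon^{1/4}$ and $\delta=b^{5/4}$. The set
$$\mathcal K=\{V\in X:\ \|V\|_\tau\le\delta\text{ for all }\tau\}$$
is convex, and it is compact in the topology of locally uniform convergence. Convergence in $\mathcal K$ implies weak convergence in $X$.

Let $\Pi$ be the radial retraction of $\mathbb C$ onto $\{|Z|\le1+3b\}$. For $V\in\mathcal K$ define $Z$, $F$ and $M$ by

$$\begin{gathered}Z=1\ \text{ for }t\le0,\qquad Z'=\zeta_0Z+\rho V\ \text{ for }t>0,\\ F=\mathbf 1_{\{t>0\}}\,(1+\operatorname{Re}\Pi Z-C_0V),\qquad M=F+\Lambda V.\end{gathered} \tag{4.1}$$

Let $\mathcal K_0$ be the closed set of those $V\in\mathcal K$ for which $|Z|\le1+3b$ everywhere and $M$ is a non-negative measure supported in $[-1,\infty)$. Fix a smooth $U_0\ge0$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$.

The perturbation $\Phi$ below will absorb the difference between the model and (1.1).

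**Proposition 1** *Let $k$ be sufficiently large. Let $\Phi:\mathcal K_0\to H^2(\mathbb R)$ be continuous with $\|\Phi(V)\|_{H^2}\le\varepsilon^2$ for all $V$. Then there is $V\in\mathcal K_0$ such that $U=V+\Phi(V)$ satisfies*
$$U+U_0\ge0\ \text{ on }\mathbb R,\qquad U+U_0=0\ \text{ on }\operatorname{supp}M. \tag{4.2}$$
*Moreover, every interval of length $1/\varepsilon$ in $(0,\infty)$ has positive $M$-measure and contains a point at which $U>0$.*

*Proof. Step 1: a fixed point.* By Dugundji's theorem [6], a continuous map from a closed subset of a metric space into a ball of a normed space extends continuously with values in that ball. We extend $\Phi$ to $\mathcal K$ in this way, taking the zero map should $\mathcal K_0$ be empty.

Given $V\in\mathcal K$, (3.6) and the Lions–Stampacchia theorem [10, Ch. II] yield a unique $U\in X$ with $U\ge-U_0$ and

$$\big\langle F+\Lambda(U-\Phi(V)),\,\omega_0^2(W-U)\big\rangle\ge0\qquad\text{for all }W\in X,\ W\ge-U_0. \tag{4.3}$$

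The function $U+s(\omega_\tau/\omega_0)^2(W-U)$ is admissible for small $s>0$, so (4.3) also holds with $\omega_\tau$ in place of $\omega_0$. Take $W=0$, write $F=F_+-F_-$, and note that $U\ge0$ on the support of $F$. This gives

$$c\|U\|_\tau^2+\int\omega_\tau^2F_+U\le\int\omega_\tau^2F_-U+C\varepsilon^4, \tag{4.4}$$

and hence

$$\|U\|_\tau\le C\int\omega_\tau F_-+C\varepsilon^2. \tag{4.5}$$

For large $k$ we have $C_0\delta\le b$, so $F_-\le4b$. At a point where $F<0$, we have $|Z|\ge1-b$, and $\arg Z$ is within $C\sqrt b$ of $\pi$ modulo $2\pi$. On a unit interval in $(0,\infty)$ containing such a point, (4.1) gives $|Z|\ge1/2$ and $(\arg Z)'=\xi+O(\delta)$. Thus $\{F<0\}$ has measure at most $C\sqrt b$ in each unit interval.

By (4.5), $\|U-\Phi(V)\|_\tau\le Cb^{3/2}\le\delta$. So $V\mapsto U-\Phi(V)$ maps $\mathcal K$ into itself. This map is continuous, because $U$ depends Lipschitz continuously on $(\omega_0F,\Phi(V))\in L^2\times H^2$. The Schauder–Tychonoff theorem gives a fixed point $V$.

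For this $V$, (4.3) shows that $M\ge0$ and that (4.2) holds. Since $U+U_0>0$ on $(-\infty,-1]$, the support of $M$ lies in $[-1,\infty)$.

*Step 2: the averaged amplitude.* Define
$$A(\tau)=\frac\gamma2\int_{\mathbb R}\omega_\tau^2|Z|,\qquad I(\tau)=\int_0^\infty\omega_\tau^2U\ge0 .$$
The weight in $A$ has integral one. Put $\kappa=\operatorname{Re}(\rho\bar Z/|Z|)$ where $Z\ne0$, and $\kappa=0$ elsewhere. Then

$$A'(\tau)=\frac\gamma2\int_0^\infty\omega_\tau^2\,(\varepsilon|Z|+\kappa V). \tag{4.6}$$

If $t>0$ and $F(t)$ is below a small fixed positive constant, then $Z/|Z|$ is close to $-1$, and $\kappa\le-\frac12\operatorname{Re}\rho$. Hence $\kappa\le-c+CF_+$ on $(0,\infty)$. By (4.4), $\int\omega_\tau^2F_+U\le4bI(\tau)+C\varepsilon^4$. Since $|V-U|\le\varepsilon^2$, we conclude that

$$A'(\tau)\le\varepsilon A(\tau)-cI(\tau)+C\varepsilon^2. \tag{4.7}$$

Gronwall's inequality gives
$$\big||Z(t)|-|Z(\tau)|\big|\le C\delta\,(1+|Z(\tau)|)\,|t-\tau|\,e^{\varepsilon|t-\tau|}.$$
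It follows that $A(0)=1+O(\delta)$, and that whenever $A(\tau)\le2$,

$$|Z(t)|=A(\tau)+O(b^{9/8})\qquad\text{for }|t-\tau|\le b^{-1/8}. \tag{4.8}$$

*Step 3: $|A-1|<2b$ on $[0,\infty)$.* Suppose that $\tau>0$ is the first point with $|A(\tau)-1|=2b$.

Assume first that $A(\tau)=1+2b$. By (4.8) and the rotation of $Z$, there is an interval of length $c\sqrt b$ in $[\tau,\tau+C]$ on which $F\le-b$. Let $\beta\ge0$ be a fixed smooth bump of height one, rescaled to this interval. Its $H^{3/2}$-norm is at most $Cb^{-1/2}$. From $\langle M,\beta\rangle\ge0$ and (3.6) we obtain
$$cb^{3/2}\le\langle\Lambda V,\beta\rangle\le Cb^{-1/2}\|V\|_\tau .$$
Thus $\|U\|_\tau\ge cb^2$, and (4.4) yields $I(\tau)\ge cb^3$. Since $\varepsilon=b^4$, (4.7) gives $A'(\tau)<0$. This contradicts the choice of $\tau$.

Assume next that $A(\tau)=1-2b$. By (4.8), $F\ge0$ for $|t-\tau|\le b^{-1/8}$. Hence (4.5) gives
$$\|V\|_\tau\le Ce^{-\gamma b^{-1/8}}+C\varepsilon^2\le C\varepsilon^2 .$$
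Now (4.6) yields $A'(\tau)\ge c\varepsilon-C\varepsilon^2>0$, again a contradiction.

Together with (4.8) this proves $1-3b<|Z|<1+3b$. In particular, $V\in\mathcal K_0$.

*Step 4: alternation.* Suppose that $U=0$ on an interval of length $1/\varepsilon$ in $(0,\infty)$. There $|V|\le\varepsilon^2$, and so $|Z|'\ge\varepsilon/2$. Then $|Z|$ increases by at least $1/2$, which Step 3 excludes.

On the other hand, every interval of length $C$ in $(0,\infty)$ contains an interval of length $c$ on which $F\ge1$. A bump $\beta$ on that interval satisfies $\langle M,\beta\rangle\ge c-C\delta>0$. □

## 5 Realization with polynomial data

Fix $k$ as in Proposition 1. Let $\Omega$ be the unit disc, and let $\alpha>0$ and $\bar r\in(0,1)$ be given. Choose $r_0>0$ with $r_0e^{2h}<\min(\bar r,1/4)$. We identify $t$ with the radius
$$r=r_0e^{-ht},$$
and denote by $t_*<-2$ the value corresponding to $r=1$. Constants may now depend on $k,\alpha,r_0$, but not on $V$.

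Let $V\in\mathcal K_0$. By (3.6), the mass of $M$ on unit intervals is uniformly bounded. On $\mathcal S$ we have $|P_j(z)|\ge c(1+j^2+|z|^2)^2$. A shift of contour shows that $1/P_j(z_*-D)$ has a continuous kernel with
$$|G_j(t)|\le C(1+|j|)^{-3}e^{-|t|/20}.$$
Define
$$\Theta_V(r,\theta)=(r/r_0)^m\sum_{j\in\mathbb Z}(G_j*M)(t)\,e^{ijk\theta}.$$
This function is real and continuous, and it is even and $2\pi h$-periodic in $\theta$. It satisfies $|\Theta_V|\le Cr^m$. It depends continuously on $V$ in the locally uniform topology, since $M$ does so in the vague topology.

By (3.1), $\Delta^2\Theta_V=\mu_V$ away from the origin, where for some constant $c_1>0$

$$\int\varphi\,d\mu_V=c_1\sum_{l=1}^k\int\varphi(r,2\pi lh)\,r^{m-2}\,dM(t). \tag{5.1}$$

The equation holds across the origin as well, because a cut-off at radius $s$ produces errors of size $O(s^{m-2})$.

Let $v_V\in\mathcal H$ be the solution of
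$$(\Delta v_V,\Delta\varphi)+\alpha^{-1}(v_V,\varphi)=\int\varphi\,d\mu_V\qquad\text{for all }\varphi\in\mathcal H .$$
After subtraction of a polynomial and rescaling, its trace on a ray differs from $V$ by a compact term.

**Proposition 2** *There are polynomials $q_V$ such that*
$$R_V(t)=(r_0/r)^m\big[1+v_V(r,0)-(1-r^2)^3q_V(r^2)\big]-V(t)$$
*defines a continuous map $V\mapsto R_V$ from $\mathcal K_0$ to $H^2(t_*,\infty)$.*

*Proof.* We first compute the trace of $\Theta_V$. Let
$$\tilde Z(t)=-\rho\int_t^\infty e^{\zeta_0(t-s)}V(s)\,ds .$$
On $(0,\infty)$, the difference $Z-\tilde Z$ is a bounded multiple of $e^{\zeta_0t}$, so it vanishes. By (3.4) and (4.1),
$$M=1+N_h(z_*-D)V-f,\qquad f=\mathbf 1_{\{t<0\}}(1+\operatorname{Re}\tilde Z-C_0V),$$
in the sense of tempered distributions. Applying $\mathcal G=g_h(z_*-D)$, whose kernel is $\sum_jG_j$, we obtain

$$(r_0/r)^m\,\Theta_V(r,0)=g_h(z_*)+V-\mathcal Gf. \tag{5.2}$$

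By dominated convergence, $e^{\gamma t}f\in L^2(\mathbb R)$ depends continuously on $V$. Since $|g_h(z)|\le C(1+|z|)^{-3}$ on $\mathcal S$, so does $e^{\gamma t}\mathcal Gf\in H^3(\mathbb R)$. Hence $\mathcal Gf$ is continuous in $V$ with values in $H^2(t_*,\infty)$.

Next we compare $v_V$ with $\Theta_V$. The operator $\mathcal L$ has a fundamental solution of the form
$$E(x)=E_1(|x|^2)+E_2(|x|^2)\,|x|^2\log|x|$$
with $E_1,E_2$ entire, namely a multiple of the Kelvin function $\operatorname{kei}(\alpha^{-1/4}|x|)$. Thus $|\nabla^jE(x)|\le C_j(1+|x|^{3/2-j})$ for $0<|x|\le3$.

Put $\Psi=-\alpha^{-1}E*(\Theta_V\mathbf 1_{\{r<2\}})$. Then $\mathcal L(\Theta_V+\Psi)=\mu_V$ in $\{r<2\}$, and $\mu_V$ vanishes for $r>1/4$. By elliptic regularity, $v_V-\Theta_V-\Psi$ lies in $C^\infty(\bar\Omega)$ and depends continuously on $V$ in that space.

In the integral defining $\Psi(x)$, subtract from $E(x-x')$ its Taylor polynomial of degree $m$ at $x=0$. The Taylor coefficients are integrable against $|x'|^m$. Let $i\le2$. The region $|x'|\ge2r$ contributes at most
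$$Cr^{m+1-i}\int_{|x'|<2}\big(1+|x'|^{1/2-m}\big)|x'|^m\,dx'\le Cr^{m+1-i}$$
to the $i$-th derivatives of the remainder. In the region $|x'|<2r$ we estimate the kernel and each Taylor term separately, and obtain $O(r^{m+2-i})$. Consequently

$$v_V=\Theta_V+T_V+e_V,\qquad|\nabla^ie_V|\le Cr^{m+1-i}\quad(i=0,1,2), \tag{5.3}$$

where $T_V$ is a polynomial of degree at most $m$ and $e_V\in C^2(\bar\Omega)$. The coefficients of $T_V$ and the values $\nabla^ie_V(x)$ are continuous in $V$. Both functions have the symmetries of $\Theta_V$. As $k$ is even, $T_V(r,0)$ is a polynomial in $r^2$.

Since $m$ is even, there is a unique $q_V$ of degree at most $m/2$ with
$$(1-r^2)^3q_V(r^2)=1+T_V(r,0)+g_h(z_*)(r/r_0)^m+O(r^{m+2}).$$
By (5.2) and (5.3), the function $R_V+\mathcal Gf$ and its first two $t$-derivatives are bounded by $Ce^{-ht}$ and are pointwise continuous in $V$. Dominated convergence completes the proof. □

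Because $\mathcal K_0$ is compact, one finite-dimensional space of polynomials can cancel all the terms $R_V$ up to an arbitrarily small error. This leads to the main result.

**Theorem 1** *Let $\Omega\subset\mathbb R^2$ be the unit disc, $\psi\equiv1$, $\alpha>0$ and $\bar r\in(0,1)$. For every sufficiently large even $k$ there is a polynomial $y_d$ for which the solution of (1.1) has the following properties.*

*(a) The active set contains the origin and lies in $\{r\le\bar r,\ \theta\in\frac{2\pi}k\mathbb Z\}$.*

*(b) There are radii $r_1>r_2>\dots\to0$ with $\inf_jr_{j+1}/r_j>0$ such that no circle $\{r=r_j\}$ meets $\mathcal A$, while every annulus $\{r_{j+1}<r<r_j\}$ has positive $\mu$-measure.*

*In particular, both $\mathcal A$ and $\operatorname{supp}\mu$ have infinitely many connected components.*

*Proof. Step 1: the constraint on the rays.* The functions $V+R_V$, $V\in\mathcal K_0$, are equicontinuous and equal $r_0^m$ at $t_*$. We can therefore choose a smooth $\chi$ with $0\le\chi\le1$, vanishing near $t_*$ and equal to $1$ on $[-2,\infty)$, such that $V+R_V\ge r_0^m/2$ wherever $\chi<1$.

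Let $\mathcal P_J$ be the orthogonal projection of $H_0^2(t_*,\infty)$ onto
$$\operatorname{span}\{(1-r^2)^3r^{2j}:\ 1\le j\le J\}.$$
These projections converge strongly to the identity. Indeed, write a test function in the variable $s=r^2$, divide it by $s(1-s)^3$, and approximate the quotient by polynomials in $C^2[0,1]$. Since $D=-2hs\,d/ds$, the error and its first two $t$-derivatives are bounded by $o(1)\,e^{-2ht}$.

The convergence is uniform on compact sets. By Proposition 2 we can fix $J$ so that
$$\Phi(V)=(\mathcal P_J-\mathrm{Id})\big(\chi(U_0-R_V)\big)$$
has $H^2$-norm at most $\min(\varepsilon^2,r_0^m/4)$ for all $V\in\mathcal K_0$. Extend $\Phi(V)$ by zero to $\mathbb R$, and let $V$ and $U$ be given by Proposition 1. Define
$$w_1=1+v_V-(1-r^2)^3q_V(r^2)+(r/r_0)^m\,\mathcal P_J\big(\chi(U_0-R_V)\big).$$
Then $w_1=1+v_V-(1-r^2)^3q(r^2)$ for a polynomial $q$, and

$$(r_0/r)^mw_1(r,0)=\chi\,(V+U_0)+(1-\chi)(V+R_V)+\Phi(V). \tag{5.4}$$

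The right-hand side is positive on $[t_*,-1]$ and equals $U+U_0$ on $[-2,\infty)$. So $w_1$ is non-negative on the rays, is $O(r^m)$ there, and vanishes on $\operatorname{supp}\mu_V$.

*Step 2: the constraint between the rays.* We claim that

$$w_1(r,\theta)\ge w_1(r,0)-Cr^k\theta^2\qquad(r\le1,\ |\theta|\le\pi h). \tag{5.5}$$

It suffices to prove this inequality for each of the three terms in (5.3). The polynomial $T_V$ is a combination of terms $r^i\cos jk\theta$ with $i\ge jk\ge0$, so it satisfies the inequality. So does $e_V$, which is even in $\theta$ and has $|\partial_\theta^2e_V|\le Cr^{m+1}$. For $\Theta_V$ and $r\ge1/2$, it follows from smoothness and evenness.

For $s\le1/2$ we apply Lemma 1 on a fixed small disc about $(1,0)$ that meets only one ray, with
$$v(x)=s^{-m}\Theta_V(sx),\qquad f_0=0,\qquad f_1(x)=s^{-m}(w_1-\Theta_V)(sx_1,0).$$
The minimum condition holds by Step 1. On the ray, $w_1-\Theta_V-e_V$ is a polynomial of size $O(r^m)$, and hence is divisible by $r^m$. The quantity $K$ of Lemma 1 is therefore bounded independently of $s$. Since $v$ is even in $x_2$, for small $|\theta|$ we get
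$$v(\cos\theta,\sin\theta)\ge v(\cos\theta,0)-C\theta^2\ge v(1,0)-C\theta^2 .$$
For the remaining angles we use $|\Theta_V|\le Cr^m$. As $m>k$, this proves (5.5).

The function $r^k(1-\cos k\theta)$ is a polynomial in $x$, and it is at least $cr^k\theta^2$ for $|\theta|\le\pi h$. Also, $w_1>0$ near $\partial\Omega$. For a large constant $C_1$, the function
$$w=w_1+C_1(1-r^2)^3r^k(1-\cos k\theta)$$
is therefore positive off the rays. On the rays it equals $w_1$.

*Step 3: the data.* Put $y=1-w$. Then $y=p-v_V$, where $p$ is a polynomial divisible by $(1-r^2)^3$. In particular, $p=\Delta p=0$ on $\partial\Omega$. Set
$$y_d=\alpha\Delta^2p+p .$$
Then $y\in\mathcal H$, $y\le1$, and (2.1) holds with $\mu=\mu_V$, which is supported in $\{y=1\}$. Hence $y$ is the optimal state, and (a) holds.

By Proposition 1 there are points $t_j\in[2j/\varepsilon,(2j+1)/\varepsilon]$, $j\ge1$, with $U(t_j)>0$ and $M((t_j,t_{j+1}))>0$. By (5.1) and (5.4), the radii $r_j=r_0e^{-ht_j}$ satisfy (b). □

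**Corollary 1** *(i) In the setting of Theorem 1, for every $N$ there is an $L^2$-neighbourhood of $y_d$ in which all desired states produce at least $N$ active components.*

*(ii) Let $\Omega\subset\mathbb R^2$ be bounded and either convex or of class $C^{1,1}$. Let $\alpha>0$, and let $y_d\in L^2(\Omega)$ be real analytic in $\Omega$. Then there is $\psi\in H^2(\Omega)$, real analytic in $\Omega$ and positive on $\partial\Omega$, for which $\mathcal A$ has infinitely many components.*

*Proof.* The optimal state in $\mathcal H$ depends Lipschitz continuously on $y_d\in L^2$. So (i) follows from (b) and the persistence property.

For (ii), rescale Theorem 1 to a disc that contains $\bar\Omega$ and is centred in $\Omega$. This is possible because $\alpha$ is arbitrary in the theorem. Choose $\bar r$ so small that the active set lies in $\Omega$. We obtain $w\ge0$ and $\mu$ such that $\mathcal Lw-\mu$ is a polynomial. Let $y\in\mathcal H$ solve (2.1) in $\Omega$ with this $\mu$ and the given $y_d$, and put $\psi=y+w$. Then $y$ is optimal, with active set $\{w=0\}$. Since $\mathcal L\psi-\alpha^{-1}y_d$ is a polynomial, $\psi$ is analytic in $\Omega$. □

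## 6 Constant data on convex domains

Let $\psi\equiv1$, let $\alpha>0$, and let $y_d>1$ be constant. The sign condition $y_d-\psi-\alpha\Delta^2\psi\ge0$ of [9, (2.15e)] then holds strictly everywhere.

The unconstrained optimal state on an interval $(-a,a)$ is
$$Y(x)=y_d\Big(1-\operatorname{Re}\frac{\cosh\sigma x}{\cosh\sigma a}\Big),\qquad\sigma=\alpha^{-1/4}e^{i\pi/4}.$$
It satisfies $\alpha Y''''+Y=y_d$, and $Y=Y''=0$ at $\pm a$. As $a\operatorname{Re}\sigma$ runs from $0$ to $\pi/2$, the value $Y(0)$ passes from $0$ to $y_d$. We fix $a$ in this range with $Y(0)=1$. For the data $y_d=1.2$ and $\alpha=0.005$ of [9, Example 1], one finds $a\approx0.49$.

The function $\arg\cosh((1+i)s)=\arctan(\tanh s\tan s)$ is strictly increasing on $[0,\pi/2)$. Hence

$$Y''(x)=y_d\,\alpha^{-1/2}\operatorname{Im}\frac{\cosh\sigma x}{\cosh\sigma a}<0\qquad(|x|<a). \tag{6.1}$$

We use two classical facts. By Landau's theorem [20, Ch. II, §5], the Laplace transform of a non-negative measure on a half-line is singular at its abscissa of convergence, if that abscissa is finite. By Lindelöf's theorem [11, Ch. I], an entire quotient of two entire functions of exponential type has exponential type.

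**Theorem 2** *Let $n\in\{2,3\}$, $\psi\equiv1$ and $\alpha>0$. Let $y_d>1$ be constant, and choose $a$ as above. Then the number of components of the active set of (1.1) on*
$$\Omega_L=\{x'\in\mathbb R^{n-1}:|x'|<L\}\times(-a,a)$$
*tends to infinity as $L\to\infty$.*

*Proof. Step 1: passage to a half-strip.* By uniqueness, the optimal state $y_L$ depends only on $s=L-|x'|$ and $x=x_n$, and it is even in $x$. Let $\chi$ be smooth with $0\le\chi\le1$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

The function $Y_L=\chi(s)Y(x)$ is feasible, and $Y_L=\Delta Y_L=0$ on $\partial\Omega_L$. Its residual $f_L=\mathcal LY_L-\alpha^{-1}y_d$ is bounded uniformly in $L\ge2$ and supported in $\{s\le1\}$. Testing (2.1) with $e=y_L-Y_L$ gives
$$\|\Delta e\|_{L^2}^2+\alpha^{-1}\|e\|_{L^2}^2\le-(f_L,e).$$
On convex domains $\|\nabla^2e\|_{L^2}\le\|\Delta e\|_{L^2}$ for $e\in\mathcal H$ [8, Ch. 3]. Thus $\|e\|_{H^2(\Omega_L)}^2\le CL^{n-2}$. As a function of $(s,x)$, the difference $e$ is therefore bounded in $H^2((0,L/2)\times(-a,a))$, uniformly in $L$.

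Every sequence $L\to\infty$ thus has a subsequence along which $y_L$ converges, uniformly and weakly in $H^2$, on bounded parts of $S=(0,\infty)\times(-a,a)$. The limit $y$ satisfies $y\le1$, $y|_{\partial S}=0$ and $v:=Y-y\in H^2(S)$.

In these variables the Laplacian is $\partial_s^2+\partial_x^2-(n-2)(L-s)^{-1}\partial_s$. Passing to the limit in (2.1), we find
$$(\Delta v,\Delta\varphi)+\alpha^{-1}(v,\varphi)=\int\varphi\,d\mu$$
with a measure $\mu\ge0$ supported in $\{y=1\}$. This holds for all $\varphi\in H^2(S)\cap H^1_0(S)$ that vanish for $s$ outside a compact subset of $(0,\infty)$.

Since $v\to0$ uniformly as $s\to\infty$, the set $\{y=1\}$ approaches the axis $x=0$. At each of its points, $v$ has a minimum in the $s$-direction. Lemma 1, with $f_0=-v/\alpha$ and $f_1=0$, gives $\partial_x^2v\ge-o(1)$ in a fixed neighbourhood of the axis. By (6.1), the even function $y(s,\cdot)$ is strictly concave there for large $s$.

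Consequently, beyond some $s_0$ the set $\{y=1\}$ lies on the axis. There $\mu$ is given by a measure $M\ge0$ in $s$, with uniformly bounded mass on unit intervals. Put
$$U(s)=v(s,0)=1-y(s,0)\ge0 .$$
We shall show that both $M$ and $U$ have unbounded support.

*Step 2: Laplace transforms.* For $j\ge0$ put
$$k_j=\frac{(j+\frac12)\pi}a,\qquad v_j(s)=\int_{-a}^av(s,x)\cos k_jx\,dx,\qquad Q_j(\zeta)=(\zeta^2-k_j^2)^2+\alpha^{-1}.$$
Then $k_j^2\|v_j\|_{L^2}\le C$ and $U=a^{-1}\sum_jv_j$. On $(s_0,\infty)$ we have $Q_j(d/ds)v_j=M$. The zeros of the $Q_j$ are simple and non-real, and different $Q_j$ have no common zero.

For $\operatorname{Re}\zeta<0$ write $\hat f(\zeta)=\int\chi(s-s_0)f(s)e^{\zeta s}\,ds$, and likewise for measures. Integration by parts gives
$$Q_j\hat v_j=\hat M+f_j,\qquad f_j\text{ entire},\qquad|f_j(\zeta)|\le C(1+k_j^2)\|v_j\|_{L^2}\,e^{C|\zeta|}\le Ce^{C|\zeta|}.$$
Summing over $j$, we obtain

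$$a\hat U=G\hat M+H,\qquad G=\sum_j\frac1{Q_j},\qquad H=\sum_j\frac{f_j}{Q_j}. \tag{6.2}$$

The functions $G$ and $H$ are meromorphic without real poles, and $G>0$ on $\mathbb R$.

*Step 3: $M$ has unbounded support.* Otherwise $\hat M$ is entire, and (6.2) continues $\hat U$ meromorphically without real poles. Since $U\ge0$, Landau's theorem shows that $\hat U$ is entire. As the $Q_j$ have no common zeros, every $\hat v_j$ is then entire.

Beyond the support of $M$, each $v_j$ is a combination of exponentials, and any non-zero term would produce a pole of $\hat v_j$. Hence $v=0$ for large $s$. But $y<1$ in a connected collar of $\partial S$, where $\mathcal Lv=0$ and $v$ is analytic. So $v$ vanishes throughout the collar. This contradicts $v(0,x)=Y(x)$.

*Step 4: $U$ has unbounded support.* Otherwise $\hat U$ is entire of exponential type. Then $\hat M=(a\hat U-H)/G$ has no real poles, so it is entire by Landau's theorem.

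Let $Q=\prod_jQ_j/Q_j(0)$. We have
$$|Q_j(\zeta)/Q_j(0)|\le(1+|\zeta|^2/k_j^2)^2,\qquad\prod_j(1+|\zeta|^2/k_j^2)=\cosh a|\zeta| .$$
Hence $Q$, $QG$ and $QH$ are entire of exponential type. By Lindelöf's theorem, so is $\hat M$. For a non-negative measure, the bound $\hat M(\zeta)\le Ce^{C\zeta}$ for all $\zeta>0$ forces bounded support. This contradicts Step 3.

*Step 5: counting.* By Steps 3 and 4 there are $s_0<s_1<s_2<\cdots$ with $U(s_i)>0$ and $M((s_i,s_{i+1}))>0$ for $i\ge1$. The segments $\{s_i\}\times[-a,a]$ are inactive for $y$.

Fix $N$. The persistence argument of section 2 applies along our subsequence. For large $L$, the sets $\{s=s_i\}$ with $1\le i\le N+1$ are inactive for $y_L$, and there are active points between any two consecutive ones. The active set thus has at least $N$ components. Since the original sequence was arbitrary, the theorem follows. □

## 7 Conclusions

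A regularity theory of the kind proposed in [9] cannot derive finite topology of the active set from analyticity alone. The active set of Theorem 1 is not the zero set of any function analytic in $\Omega$, although all data are polynomial. By Corollary 1(i), restricting to generic data gives no locally uniform bound on the number of components, even among polynomials of one fixed large degree. Theorem 2 shows that convexity of the domain, combined with constant and non-degenerate data, gives neither connectedness nor a bound that is uniform in the domain.

The polynomial of Theorem 1 is obtained by compactness, and we have no explicit bound on its degree. Since $1-y=O(r^k)$ in that example, $y_d-\psi$ vanishes at the accumulation point. We do not decide whether components can accumulate, for analytic data, at a point where $y_d-\psi-\alpha\Delta^2\psi\ne0$.

## Appendix A. Proof of Lemma 1

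Testing the equation with a cut-off function gives $\nu(\bar B_{3d})\le CK$. Let $\nu_3$ and $\nu_2$ be the restrictions of $\nu$ to $\bar B_{3d}$ and $\bar B_{2d}$, and put
$$\ell_i(x)=\int\log|x-x'|\,d\nu_i(x'),\qquad\Gamma(x)=\frac{|x|^2\log|x|}{8\pi}.$$
Interior estimates give $v=\Gamma*\nu_3+v_0$ with $v_0\in C^2(B_{3d})$ and $\|v_0\|_{C^2(\bar B_{2d})}\le CK$. This proves the gradient bound.

The gradient of $\Gamma$ is locally absolutely continuous on every line, and

$$0\le\partial_i^2\Gamma(x)-\frac{\log|x|}{4\pi}\le\frac3{8\pi}\qquad(i=1,2). \tag{A.1}$$

Second difference quotients of $\Gamma$ in the $x_1$-direction are averages of $\partial_1^2\Gamma$. They are therefore bounded above on bounded sets.

Let $x\in\operatorname{supp}\nu_2$. For small increments, the second difference quotients of $v+f_1$ at $x$ in this direction are non-negative. Fatou's lemma and (A.1) give $\ell_3(x)\ge-CK$. All distances involved are less than one, so $\ell_2(x)\ge\ell_3(x)\ge-CK$.

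A lower bound for a logarithmic potential on the support of its measure holds in the whole plane [15, Thm. 3.1.4]. Hence $\ell_2\ge-CK$ everywhere. On $B_d$ we have $|\ell_3-\ell_2|\le CK$, so $\ell_3\ge-CK$ there. By (A.1) and Fubini's theorem, $\partial_2^2v\ge-CK$ in the sense of distributions on each vertical chord of $B_d$. □
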